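# VERTICAL TANGENT VECTORS AND SARD'S THEOREM FOR MULTIFUNCTIONS WITH MANIFOLD GRAPHS AND SEMIALGEBRAIC, CONVEX OR SMOOTH VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the graph of a multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be a Lipschitz manifold of dimension $n+d$, possibly with boundary. For almost every $x$, the following is proved at every point near which the single set $F(x)$ is semialgebraic and has local dimension at least $d$: the multifunction is upper Lipschitz-like, and the vertical contingent vectors to its graph are exactly the contingent vectors to $F(x)$. The result extends to o-minimal structures with a countable language, but not to real analytic values. If the graph has no boundary and the values are convex, the conclusion holds at all points of almost every value. In particular, Sard's theorem is valid for $C^1$ real functions with semialgebraic level sets and for $C^1$ maps with convex fibres. If the graph is a $C^{1,\alpha}$ manifold and the values are $C^r$ manifolds of dimension $d\ge1$, all without boundary, the same conclusion is guaranteed exactly when $\alpha r\ge d$.

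2020 *Mathematics Subject Classification*: 49J53, 58K05, 03C64.

*Key words and phrases*: Multifunction, Vertical tangent vector, Upper Lipschitz-like property, Sard's theorem, Definable set, Exact formula.

## 1. INTRODUCTION

Let $F:X\rightrightarrows Y$ be a multifunction, where $X=\mathbb R^n$ and $Y=\mathbb R^m$. We write $G$ for its graph and $\pi:X\times Y\to X$ for the projection. A vector $w$ belongs to the contingent cone $T_G(z)$, the intermediate tangent cone $T^b_G(z)$, or the Clarke tangent cone $C_G(z)$ at $z=(x,y)\in G$ if, respectively,

$$\liminf_{t\to0^+}\frac{\operatorname{dist}(z+tw,G)}t=0,\qquad \lim_{t\to0^+}\frac{\operatorname{dist}(z+tw,G)}t=0,\qquad \lim_{t\to0^+,\ G\ni z'\to z}\frac{\operatorname{dist}(z'+tw,G)}t=0.$$

These cones define the graphical derivatives of $F$; see [2]. For a cone $K\subset X\times Y$, put $\operatorname{Vert}(K)=K\cap(\{0\}\times Y)$.

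Continuing work of Dien and Yen [6], Yen and Yao [17] obtained the formula

$$\operatorname{Vert}\big(T^b_G(z)\big)=\operatorname{Vert}\big(T_G(z)\big)=\{0\}\times T_{F(x)}(y)\tag{1.1}$$

when $F(x)$ is convex and $F$ is upper Lipschitz-like (calm) at $z$. The second hypothesis is the one that is hard to verify. For $F=h^{-1}$ it is a local error bound, and for smooth $h$ the formula (1.1) is Lyusternik's description of the tangent cone to a level set. We ask whether the shape of the individual values of $F$ can supply this hypothesis at *every* point of almost every value.

The classical results of this kind put their assumptions on the whole graph. If $G$ is a manifold of dimension $n+d$, Sard's theorem [14] applies when $G$ is of class $C^{d+1}$, and Bates [3] reduced this to $C^{d,1}$. Examples going back to Whitney [15] show that this much smoothness is needed. Ioffe [10] replaced smoothness by definability of the graph. For Lipschitz or $C^1$ maps, the coarea formula controls only *almost every* point of almost every fibre; see [1, 9] for refinements and counterexamples. Differentiability along almost every whole value is known for maximal monotone operators (Mignot [12]) and for simplices with Lipschitz vertices (Daniilidis and Quincampoix [5, Proposition 4.1]).

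We show that little regularity of the graph is needed when the values are regular one at a time. Let $G$ be a Lipschitz manifold of dimension $n+d$, possibly with boundary. For almost every $x$, the upper Lipschitz-like property and (1.1) hold

* at each $y$ near which $F(x)$ is semialgebraic, or definable in a fixed o-minimal structure with a countable language, and has local dimension at least $d$ (Theorem 3.2);
* at each $y\in F(x)$, if $G$ has no boundary and all values are convex (Theorem 4.2);
* at each $y$ on a $d$-dimensional $C^r$ submanifold contained in $F(x)$, if $G$ is a $C^{1,\alpha}$ submanifold and $\alpha r\ge d\ge1$ (Theorem 5.1).

No uniformity in $x$ is assumed. For instance, the polynomials describing $F(x)$ may have unbounded degrees, and their coefficients need not be measurable in $x$. At those of the above points where $C_G(z)=T_G(z)$, we also get the Lipschitz-like property and the formula for the Clarke cone.

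Sect. 2 describes the typical values of $F$. Sects. 3, 4 and 5 treat the three cases in turn. Examples show that the countability of the language, the condition on the local dimension, the absence of boundary in the convex case, and the inequality $\alpha r\ge d$ cannot be dropped.

## 2. TYPICAL VALUES OF A MULTIFUNCTION

All norms are Euclidean, and "null" refers to Lebesgue measure. Smooth submanifolds have no boundary. Homology has coefficients in $\mathbb Z_2$.

**Definition 2.1.** Let $z=(x,y)\in G$.

(1) $F$ is *upper Lipschitz-like* at $z$ if, for some $\ell$, one has $\operatorname{dist}(y',F(x))\le\ell|x'-x|$ for all $(x',y')\in G$ near $z$. It is *Lipschitz-like* at $z$ if this remains true, with one constant and one neighborhood, when $x$ is replaced by any point near $x$.

(2) $z$ is an *ordinary point* if $F$ is upper Lipschitz-like at $z$, $T^b_G(z)=T_G(z)$, and $\pi(T_G(z))=X$.

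(3) $G$ is a *Lipschitz manifold* of dimension $n+d$, $d\ge0$, if each of its points has a relatively open neighborhood with a bi-Lipschitz map $\psi$ (a *chart*) onto a relatively open subset of $\mathbb H=\mathbb R^{n+d-1}\times[0,\infty)$. The points sent to $\partial\mathbb H$ form the *boundary* $\partial G$, which may be empty.

**Example 2.2.** If $h$ is a locally Lipschitz map from an open subset of $Y$ to $X$ and $m\ge n$, then the graph of $h^{-1}$ is a Lipschitz manifold without boundary, with $d=m-n$. If $g:Y\to X$ is locally Lipschitz, then the graph of $x\mapsto\{y:g(y)\le x\}$ is a Lipschitz manifold with $d=m$. By Minty's parametrization, maximal monotone operators give examples with $d=0$.

**Lemma 2.3.** *Formula* (1.1) *holds at every ordinary point $z$. If $G$ is locally closed at such a point and $C_G(z)=T_G(z)$, then $F$ is Lipschitz-like at $z$ and*

$$\operatorname{Vert}\big(C_G(z)\big)=\{0\}\times T_{F(x)}(y).\tag{2.1}$$

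*If $G$ is a $C^1$ submanifold, its ordinary points are the points where $\pi|_G$ is a submersion.*

*Proof.* If $z+t_k(u_k,v_k)\in G$, $t_k\to0^+$ and $(u_k,v_k)\to(0,v)$, then $\operatorname{dist}(y+t_kv_k,F(x))\le\ell t_k|u_k|$. So $v\in T_{F(x)}(y)$. The opposite inclusion is obvious.

If $\pi(C_G(z))=X$, then $G$ has no limiting normal $(p,0)\ne0$ at $z$. Hence $F$ is Lipschitz-like by the Mordukhovich criterion [13, Theorem 9.40]. For a $C^1$ submanifold the three cones equal the tangent space, which gives the last assertion. ∎

Until the end of Sect. 4, $G$ is a Lipschitz manifold of dimension $n+d$. Call $z\in G\setminus\partial G$ *simple* if, in some chart, $\pi\circ\psi^{-1}$ has a surjective derivative at $\psi(z)$. For $I\subset\{1,\dots,m\}$, put $y_I=(y_i)_{i\in I}$.

**Proposition 2.4.** *There are Lipschitz maps $\phi_1,\phi_2,\dots:X\to Y$ and countable dense sets $Q\subset\mathbb R^d$ and (if $d\ge1$) $Q'\subset\mathbb R^{d-1}$ such that almost every $x$ has the following properties:*

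(i) *If $y\in F(x)$, $|I|=d$ and $y_I\in Q$, then $(x,y)$ is simple and $y=\phi_j(x)$ for some $j$.*

(ii) *If $(x,y)\in\partial G$, $|I|=d-1$ and $y_I\in Q'$, then $y=\phi_j(x)$ for some $j$.*

*Proof.* For each chart $\psi$ of a countable atlas and each $I$ with $|I|=d$, consider the Lipschitz map $\Theta:\psi(x,y)\mapsto(x,y_I)$ between subsets of $\mathbb R^{n+d}$. The interior points at which $\Theta$ has an invertible derivative form a countable union of sets $H_i$ on which $\Theta$ is bi-Lipschitz. The remaining points have a null image, by Rademacher's theorem and the area formula [8, 3.2.2 and 3.2.3].

Let $\mathcal N$ be the union of all these null images. By Fubini's theorem there is a countable dense set $Q$ such that $\{x:(x,q)\in\mathcal N\}$ is null for each $q\in Q$. The $Y$-component of $\psi^{-1}\big((\Theta|_{H_i})^{-1}(x,q)\big)$ is Lipschitz in $x$ on its domain, so it has a Lipschitz extension to $X$. These extensions give (i). The same argument applied to $\partial G$ gives (ii). ∎

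We call such parameters $x$ *typical*.

For $d\ge1$, a *book with $\nu$ pages* is a union of $\nu$ closed half-spaces of dimension $d$ glued along their common boundary, the *binding*. The next lemma is a topological form of the principle that slices of cycles are cycles [8, 4.3].

**Lemma 2.5.** *Let $(x,y)\in G\setminus\partial G$. Suppose that an open neighborhood $Z$ of $(x,y)$ in $\{x\}\times F(x)$ is homeomorphic to a book with $\nu$ pages, with $(x,y)$ on the binding. If simple points are dense in $Z$, then $\nu$ is even.*

*Proof.* After shrinking $Z$, we have $Z=M\cap\pi^{-1}(x)$ for an open subset $M$ of the manifold $G\setminus\partial G$. Poincaré–Alexander duality [4, Chapter V] identifies $H^n(M,M\setminus Z)$ with the Borel–Moore group $H^{BM}_d(Z)$, compatibly with restriction to open subsets. Let $c\in H_d^{BM}(Z)$ correspond to the pullback under $\pi$ of the generator of $H^n(X,X\setminus\{x\})$.

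A simple point of $Z$ is the center of arbitrarily small $n$-discs in $M$ which meet $Z$ only at that point and on which $\pi$ has local degree $\pm1$. Hence $c$ has a nonzero restriction to each open page. So $c$ is represented by the sum of all pages. The boundary of this sum is $\nu$ times the binding, and it must vanish. ∎

## 3. EXACT FORMULAE FOR DEFINABLE VALUES

Fix an o-minimal expansion of the real field in a *countable* language. The main examples are the semialgebraic sets and the real exponential field [16]. "Definable" allows arbitrary real parameters, while "$A$-definable" allows only parameters from $A\subset\mathbb R$.

We use cell decomposition, dimension theory, triangulation and curve selection as in [7]. Decompositions and triangulations of $A$-definable sets can be taken $A$-definable, because the definable closure of $A$ is an elementary substructure. By curve selection, the contingent and intermediate cones of a definable set coincide. Two further facts are needed.

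**(D1)** Let $S$ be a compact definable set of pure dimension $d$. In a triangulation of $S$, take the union $\partial_2S$ of the closed $(d-1)$-simplices that are faces of an odd number of $d$-simplices. This set does not depend on the triangulation: it is the closure of the set of binding points of book neighborhoods with an odd number of pages. The sum of all $d$-simplices defines a class $[S]\in H_d(S,\partial_2S)$. For $d=0$, the set $\partial_2S$ is empty.

**(D2)** Let $\Sigma'(b)\subset\Sigma(b)$ be definable families of compact subsets of a fixed ball. The parameter set splits into finitely many cells, each identified by a coordinate projection with an open subset of some $\mathbb R^p$, such that on each cell the pair of families is topologically trivial and both families are locally Lipschitz in the Hausdorff metric. (A family may be empty on a cell.)

Here triviality is Hardt's theorem [7, Chapter 9], and it makes the graphs closed over the cell. Ioffe's theorem [10], applied to the inverse multifunction, says that a definable multifunction on $\mathbb R^p$ with closed graph is Lipschitz-like at all points of its graph, except over a definable set of dimension less than $p$. For bounded values this gives local Lipschitz continuity off that set [13, Theorem 9.38]. Induction on $p$ yields (D2).

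A definable set of dimension at least $e$ has a projection onto $e$ coordinates with nonempty interior. Thus Proposition 2.4 gives the following for typical $x$.

**(T)** Every definable subset of $F(x)$ has dimension at most $d$. Every such subset of dimension $d$ contains a point $\phi_j(x)$ with $(x,\phi_j(x))$ simple. If $d\ge1$, every definable subset of $\{y:(x,y)\in\partial G\}$ of dimension $d-1$ contains a point $\phi_j(x)$.

For the first statement, note that a subset of larger dimension would contain uncountably many points with the same $y_I\in Q$.

The next lemma is a substitute for the Zariski closure. It uses the standard device of generic parameters.

**Lemma 3.1.** *Let $A\subset\mathbb R$ and let $S\subset Y$ be definable of pure dimension $e$. Suppose that every definable subset of $S$ of dimension $e$ meets $A^m$. Then $S$ lies in a closed $A$-definable set of dimension $e$.*

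*Proof.* Write $S=\{y:(c,y)\in Z\}$ with $Z\subset\mathbb R^l\times Y$ an $A$-definable set and $l$ minimal. The point $c$ lies in no $A$-definable cell of dimension less than $l$, since otherwise one of its coordinates could be eliminated. So every $A$-definable set containing $c$ has dimension $l$.

Discarding the parameters over which $Z$ has a fibre of dimension greater than $e$, we may assume that $\dim Z\le l+e$. The set

$$V=\big\{y:\ \dim\{c':(c',y)\in Z\}=l\big\}$$

is $A$-definable. Since $\dim V+l\le\dim Z$, we have $\dim V\le e$.

If $y\in S\cap A^m$, then $\{c':(c',y)\in Z\}$ is $A$-definable and contains $c$, so $y\in V$. Thus $S\setminus V$ misses $A^m$ and has dimension less than $e$. By purity, $S\subset\overline V$. ∎

**Theorem 3.2.** *Let $G$ be a Lipschitz manifold of dimension $n+d$, possibly with boundary. For almost every $x\in X$, the following is true. If $y\in F(x)$ has a neighborhood whose intersection with $F(x)$ is definable, and if the local dimension of $F(x)$ at $y$ is at least $d$, then $z=(x,y)$ is an ordinary point.*

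*In particular,* (1.1) *holds at $z$. If also $C_G(z)=T_G(z)$, then $F$ is Lipschitz-like at $z$ and* (2.1) *holds.*

*Proof.* Consider open balls $U\subset X$ and $B\subset Y$, with rational centers and radii, such that $G\cap(\overline U\times\overline B)$ is a compact subset of the domain of a chart $\psi$. There are countably many such pairs, so we may fix one.

Let $E_0$ be the set of typical $x\in U$ for which $F(x)\cap\overline B$ is definable and $\dim(F(x)\cap B)=d$. For $x\in E_0$, let $S_x$ be the closure of the set of points of $F(x)\cap B$ at which the local dimension is $d$. By (T), it suffices to prove that $(x,y)$ is ordinary whenever $y\in S_x\cap B$ and $x\in E_0$ lies outside a null set. We do not need $E_0$ to be measurable.

*Step 1. The boundary of $S_x$.* Triangulate $F(x)\cap\overline B$ compatibly with $B$. Then $S_x$ is the closure of the union of the open $d$-simplices lying in $B$. Suppose that an open $(d-1)$-simplex in $B$ is a face of an odd number of them. Near each of its points, $F(x)$ is a book with an odd number of pages, and simple points are dense there by (T). Lemma 2.5 gives

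$$\{x\}\times(\partial_2S_x\cap B)\subset\partial G.\tag{3.1}$$

*Step 2. The parameters of $S_x$.* Let $A$ be the set of all coordinates of the points $\phi_j(x)$. We claim that $S_x$ and $\partial_2S_x$ are $A$-definable.

By (T), (3.1) and Lemma 3.1, there are closed $A$-definable sets $V\supset S_x$ and $V'\supset\partial_2S_x\cap B$ with $\dim V=d$ and $\dim V'<d$. Take an $A$-definable triangulation of $V\cap\overline B$ compatible with $B$ and $V'$. Let $\Delta\subset B$ be one of its open $d$-simplices. It is open in $V$ and misses $V'$.

Suppose that $S_x\cap\Delta$ is neither empty nor all of $\Delta$. Then its relative boundary separates $\Delta$ and has dimension $d-1$. In a finer triangulation, a $(d-1)$-simplex of this relative boundary is a face of exactly one $d$-simplex of $S_x$. This contradicts $\partial_2S_x\cap\Delta=\emptyset$.

Hence $S_x$ is the closure of a union of simplices $\Delta$, and the claim follows.

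*Step 3. A definable model.* By Step 2, each $x\in E_0$ satisfies

$$S_x=\Sigma(b(x)),\qquad \partial_2S_x=\Sigma'(b(x)),\tag{3.2}$$

where $b$ is a finite tuple of the maps $\phi_j$, and $\Sigma'\subset\Sigma$ are families of compact subsets of $\overline B$ definable without parameters. Since the language is countable, there are only countably many such triples.

Apply (D2) to each of them. Then $E_0$ is a countable union of sets $E$ on each of which (3.2) holds with one Lipschitz map $b:X\to\mathbb R^p$ and one pair of definable families. These families are trivial and locally Lipschitz on an open set containing $b(E)$.

Outside a null set, each $x\in E$ is a density point of $\overline E$ and a point of differentiability of $b$. Fix such an $x$ and a point $y\in S_x\cap B$, and put $z=(x,y)$. For small $u\in X$, set

$$\Gamma(u)=\Sigma\big(b(x)+b'(x)u\big),\qquad \Gamma'(u)=\Sigma'\big(b(x)+b'(x)u\big).$$

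The multifunction $\Gamma$ is definable and Lipschitz, and $\Gamma(0)=S_x$. Extend $\psi$ to a Lipschitz map $X\times Y\to\mathbb R^{n+d}$. Let $L\ge1$ be a Lipschitz constant for $\Gamma$, for this extension, and for the inverse $\psi^{-1}$ of the chart.

Fix $\varepsilon\in(0,1/(6L))$. We have $\operatorname{dist}(x+u,E)=o(|u|)$. Together with (3.2), this gives a closed ball $D\subset X$ centered at $0$ with the following property.

**(A)** For $u\in D$ and $y'\in\Gamma(u)$, there is a point $z''=(x'',y'')$ with $x''\in E$, $y''\in S_{x''}$ and $|z''-(x+u,y')|\le\varepsilon|u|/L$. If $y'\in\Gamma'(u)$, one can take $y''\in\partial_2S_{x''}$.

So the model lies close to $G$. It remains to show that all of $G$ near $z$, including the part over $X\setminus E$, lies close to the model.

*Step 4. A degree argument.* Put

$$K=\{(u,y'):u\in D,\ y'\in\Gamma(u)\},\qquad \dot K=\{(u,y')\in K:\ u\in\partial D\ \text{ or }\ y'\in\Gamma'(u)\}.$$

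Triviality identifies $(K,\dot K)$ with $(D,\partial D)\times(S_x,\partial_2S_x)$, by the identity over $u=0$. This provides a class $[K]\in H_{n+d}(K,\dot K)$. With $\mathbf e=(0,\dots,0,1)$, define

$$\Psi:K\to\mathbb R^{n+d},\qquad \Psi(u,y')=\psi(x+u,y')-\varepsilon|u|\,\mathbf e.$$

Suppose that $\Psi(u,y')=\psi(\tilde z)$ for some $\tilde z\in G$ in the domain of the chart. With $z''$ from (A), we get $|\psi(\tilde z)-\psi(z'')|\le2\varepsilon|u|$. Therefore

$$|\tilde z-(x+u,y')|\le3L\varepsilon|u|\le|u|/2.\tag{3.3}$$

In particular, $|u|\le2|\pi(\tilde z)-x|$ and $|y''-y|\le3|\tilde z-z|$.

Let $N$ be the intersection of $\operatorname{int}\mathbb H$ with a small open ball centered at $\psi(z)$. We claim that $N\cap\Psi(\dot K)=\emptyset$. Indeed, if $\Psi(u,y')\in N$, the last two inequalities give $u\notin\partial D$ and $y''\in B$. If $y'\in\Gamma'(u)$, then by (3.1) we may take $z''\in\partial G$. The last coordinate of $\Psi(u,y')$ is then nonpositive, which is impossible.

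The mod 2 degree $\Psi_*[K]\in H_{n+d}(\mathbb R^{n+d},\mathbb R^{n+d}\setminus\{w\})$ is therefore constant for $w$ in the connected set $N$.

To compute it, take a $d$-dimensional cell close to $y$ inside one of the open $d$-simplices of Step 1. It is open in $F(x)$, and it is the graph of a continuous map over an open set in some coordinates $y_I$. By (T), it contains a point $y^1$ with $(x,y^1)\notin\partial G$. Then $w^1=\psi(x,y^1)\in N$, and by (3.3) the only preimage of $w^1$ under $\Psi$ is $(0,y^1)$.

Near this preimage, the trivialization gives $K$ manifold coordinates $(u,v)$, where $v=y_I-y^1_I$ on the cell. The map

$$\Theta:\psi(\tilde x,\tilde y)\mapsto(\tilde x-x,\ \tilde y_I-y^1_I)$$

has an isolated zero at $w^1$. We have $\Theta\Psi(0,v)=(0,v)$, and by (3.3) the first component of $\Theta\Psi(u,v)$ is within $|u|/2$ of $u$. So the linear homotopy from $\Theta\Psi$ to the identity vanishes only at the origin. Local degrees multiply, and hence $\Psi$ has degree $1$ mod 2. It follows that $N\subset\Psi(K)$.

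*Step 5. Conclusion.* By Step 4, (3.3) and the Lipschitz continuity of $\Gamma$,

$$\operatorname{dist}\big(\tilde y,\Gamma(\tilde x-x)\big)\le12L^2\varepsilon|\tilde x-x|\tag{3.4}$$

for all $(\tilde x,\tilde y)\in\psi^{-1}(N)$. By continuity, this holds on a neighborhood of $z$ in $G$. Since $\Gamma$ is Lipschitz and $\Gamma(0)\subset F(x)$, the multifunction $F$ is upper Lipschitz-like at $z$.

As $\varepsilon$ is arbitrary, (A) and (3.4) show that $G$ at $z$ and $\operatorname{gph}\Gamma$ at $(0,y)$ have the same contingent cone and the same intermediate cone. These two cones coincide because $\Gamma$ is definable. They project onto $X$ because $\Gamma$ is Lipschitz. Thus $z$ is ordinary, and Lemma 2.3 gives the remaining assertions. ∎

For one equation, and for systems of inequalities, the condition on the dimension can be omitted.

**Corollary 3.3.** (i) *Let $f$ be a locally Lipschitz real function on an open subset of $\mathbb R^m$, each of whose level sets is locally definable. For almost every $x\in\mathbb R$, an error bound*

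$$\operatorname{dist}(y',f^{-1}(x))\le\ell|f(y')-x|$$

*holds near each point of $f^{-1}(x)$. If $f$ is $C^1$, its critical values form a null set.*

(ii) *Let $g:\mathbb R^m\to\mathbb R^n$ be locally Lipschitz, and let each set $F(x)=\{y:g(y)\le x\}$ be locally definable. For almost every $x$, all points $(x,y)\in G$ are ordinary. If $g$ is $C^1$, then for almost every $x$ the Mangasarian–Fromovitz condition holds at every feasible point.*

*Proof.* (i) Suppose that a level set has local dimension less than $m-1$ at $y$. Then it does not separate small balls around $y$, so $y$ is a local extremum of $f$. A function has only countably many locally extremal values. Now apply Theorem 3.2 to $f^{-1}$.

(ii) For an open rational ball $B$, consider the parameters $x$ such that $F(x)\cap B\ne\emptyset$ but no $y\in B$ satisfies all the inequalities strictly. They form a Borel set which meets each line parallel to $(1,\dots,1)$ at most once, so this set is null. Outside the union of these sets, $F(x)$ has local dimension $m$ everywhere, and Theorem 3.2 applies.

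If $g$ is $C^1$, the inclusion $(-1,\dots,-1)\in\pi(T_G(x,y))$ provides $v$ with $\langle\nabla g_i(y),v\rangle\le-1$ for all active $i$. ∎

For two equations, the condition on the dimension is essential. The following map is a variant of Kaufman's [11].

**Example 3.4.** *There is a $C^1$ map $h:\mathbb R^3\to\mathbb R^2$ with semialgebraic fibres whose critical values have positive measure.*

Choose an integer $q$ and a number $\lambda>1/q$ such that the open unit ball contains $q^2$ disjoint closed balls of radius $2\lambda$. Call the concentric balls of radius $\lambda$ its children, and iterate by similarity.

In the plane, start from the unit square. Obtain the $q^2$ children of a square by dividing it into equal squares and shrinking these about their centers. Shrink so slightly that the limit Cantor set $\Lambda$ has positive area. Match the two trees, and let $c(B)$ be the lower left corner of the square matched with the ball $B$.

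For each child $B'$ of $B$, join $c(B)$ to $c(B')$ by a simple polygonal arc in the square of $B$. Choose it to miss the interiors of the children of that square and to have length at most three times its side.

Put $h=c(B)$ on $B$ outside its doubled children, and extend $h$ as a constant outside the unit ball. On the shell $2B'\setminus B'$, let $h$ be an injective $C^1$ function of the radius which runs along the arc, with zero derivative at its ends and corners. On shells of generation $l$ we can ensure $|Dh|\le C(q\lambda)^{-l}$.

Hence $h$ extends to a $C^1$ map with $Dh=0$ on the limit set of the balls. That set is mapped onto $\Lambda$. The fibres over $\Lambda$ are singletons, so (1.1) fails there for $h^{-1}$. Every other fibre is a finite union of spheres and of regions bounded by finitely many spheres.

Real analytic curves are locally definable in the o-minimal structure $\mathbb R_{\rm an}$, whose language is uncountable. Theorem 3.2 is false for that structure.

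**Example 3.5.** *There is a $C^1$ function $g:\mathbb R^2\to\mathbb R$ such that each level set is the graph of a real entire function and each real number is a critical value.*

We use fast oscillations to construct functions $T_l(x,v)$, each equal to $x$ plus a real trigonometric polynomial, with

$$\partial_xT_l>0,\qquad \max_v\partial_xT_l(x,v)>2^{l-1}\quad\text{for all }x.\tag{3.5}$$

Start with $T_0=x$. Given $T_l$, let $\Omega=\{\partial_xT_l>2^{l-1}\}$, an open subset of the torus. Choose a partition of unity $\zeta_1,\dots,\zeta_p$ on the circle, points $v_j$, and $\varepsilon>0$ with $\operatorname{supp}\zeta_j\times[v_j-2\varepsilon,v_j+2\varepsilon]\subset\Omega$.

Let $\beta\ge0$ be a continuous periodic bump with maximum $\beta(0)=p(2^l+1)$. Define $W(\theta,x,v)$ by subtracting from

$$\sum_j\zeta_j(x)\,\beta(v-v_j-\varepsilon\cos\theta)$$

its mean in $\theta$. If the bump is narrow enough, then $W\ge-1/4$, $W=0$ for $(x,v)\notin\Omega$, and $\max_vW\ge2^l+3/4$ for all $\theta,x$.

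Approximate $W$ uniformly by $\partial_\theta P$, where $P$ is a trigonometric polynomial, and put $T_{l+1}=T_l+N^{-1}P(Nx,x,v)$. For a close approximation and a large integer $N$, the derivative $\partial_xT_{l+1}$ is as near as we wish to $\partial_xT_l+W(Nx,x,v)$. So we can arrange (3.5) for $l+1$, together with

$$\Big|\frac1{\partial_xT_{l+1}}-\frac1{\partial_xT_l}\Big|\le2^{3-l}\ \text{ on }\mathbb R^2,\qquad |T_{l+1}-T_l|\le2^{-l}\ \text{ for }x\in\mathbb R,\ |\operatorname{Im}v|\le l+1.$$

For the first inequality, note that both derivatives exceed $2^{l-3}$ on $\Omega$ and are arbitrarily close off $\Omega$.

The limit $T$ is entire in $v$, and $\partial_vT_l$ and $\sigma_l=1/\partial_xT_l$ converge uniformly on $\mathbb R^2$. Define $g_l$ by $T_l(g_l(v,t),v)=t$. The $\sigma_l$ are uniformly bounded, so the $g_l$ converge uniformly to a function $g$ whose level sets are the graphs $t=T(x,v)$.

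The gradients $\nabla g_l$ equal $\sigma_l\cdot(-\partial_vT_l,1)$ evaluated at $(g_l,v)$, so they also converge uniformly. Thus $g$ is $C^1$. By (3.5), $\lim\sigma_l(x,\cdot)$ has a zero for each $x$, so each $x$ is a critical value.

## 4. EXACT FORMULAE FOR CONVEX VALUES

Convexity rules out the small values that appear in Example 3.4.

**Proposition 4.1.** *If $G$ is a Lipschitz manifold of dimension $n+d$ without boundary and all values of $F$ are convex, then every nonempty value has dimension at least $d$.*

*Proof.* Let $z_0=(x_0,y_0)\in G$ and $e=\dim F(x_0)$. Choose a linear map $P:Y\to\mathbb R^e$ which is injective on $F(x_0)$, and put $\Phi(x,y)=(x,Py)$.

Let $K$ be the intersection of $G$ with a small closed ball centered at $z_0$. It is a compact subset of the domain of a chart $\psi$, which we extend to a Lipschitz map on $X\times Y$. The sets $K_w=K\cap\Phi^{-1}(w)$ are compact and convex, and $K_{\Phi(z_0)}=\{z_0\}$.

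Let $D\subset K$ correspond under the chart to a closed ball centered at $\psi(z_0)$. Put $2\gamma=\operatorname{dist}(\Phi(z_0),\Phi(\partial D))>0$. The union $K'$ of the sets $K_w$ with $\operatorname{dist}(w,\Phi(\partial D))\le\gamma$ is compact and misses $z_0$. Choose $\varepsilon\in(0,\gamma)$ so that $\psi$ omits the value $\psi(z_0)$ on the $\varepsilon$-neighborhood of $K'$.

We now make the usual construction of an approximate selection. Each $w\in\Phi(K)$ has an open neighborhood of diameter less than $\varepsilon$ over which $K$ lies in the $\varepsilon$-neighborhood of $K_w$. Take a finite Lipschitz partition of unity $(\lambda_i)$ on $\Phi(K)$ whose supports have diameters less than half a Lebesgue number of this cover. Pick $z_i\in K$ with $\Phi(z_i)\in\operatorname{supp}\lambda_i$, and put $s=\sum\lambda_iz_i$.

For each $z\in K$, convexity shows that the segment $[z,s(\Phi(z))]$ lies in the $\varepsilon$-neighborhood of some $K_w$ with $|w-\Phi(z)|<\varepsilon$. So the homotopy

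$$\psi\big((1-t)z+t\,s(\Phi(z))\big),\qquad 0\le t\le1,$$

omits $\psi(z_0)$ for $z\in\partial D$. By homotopy invariance of the Brouwer degree, $\psi(s(\Phi(D)))$ has interior points in $\mathbb R^{n+d}$. This set is a Lipschitz image of a subset of $\mathbb R^{n+e}$. Hence $e\ge d$. ∎

**Theorem 4.2.** *Let $G$ be a Lipschitz manifold of dimension $n+d$ without boundary, and let all values of $F$ be convex. For almost every $x$ and every $y\in F(x)$, the point $z=(x,y)$ is ordinary and*

$$\operatorname{Vert}\big(T^b_G(z)\big)=\operatorname{Vert}\big(T_G(z)\big)=\{0\}\times\overline{\operatorname{cone}}\,\big(F(x)-y\big).$$

*If also $C_G(z)=T_G(z)$, then $F$ is Lipschitz-like at $z$ and the same formula gives $\operatorname{Vert}(C_G(z))$.*

*Proof.* Let $x$ be typical and $F(x)\neq\emptyset$. A convex set contains simplices of its own dimension near each of its points. By (T) and Proposition 4.1, $\dim F(x)=d$, and simple points are dense in $\{x\}\times F(x)$.

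The set $F(x)$ is locally closed. If it contained a point of its relative boundary, it would be a book with one page near that point, contrary to Lemma 2.5. So near each of its points, $F(x)$ coincides with an affine subspace of dimension $d$. Apply Theorem 3.2 with the semialgebraic structure. ∎

**Corollary 4.3.** *Let $h$ be a locally Lipschitz map from an open subset of $\mathbb R^m$ to $\mathbb R^n$, $m\ge n$, all of whose fibres are convex. For almost every $x$, an error bound $\operatorname{dist}(y',h^{-1}(x))\le\ell|h(y')-x|$ holds near each point of $h^{-1}(x)$. If $h$ is $C^1$, its critical values form a null set.*

This is Theorem 4.2 for $F=h^{-1}$, combined with Lemma 2.3. Remark 5.3 shows that the theorem fails for graphs with boundary.

## 5. EXACT FORMULAE FOR SMOOTH VALUES

By Example 3.5, even analytic values are not enough when the graph is only $C^1$. If its tangent spaces are Hölder continuous, a finite number of derivatives suffices. For a noninteger $r>1$, $C^r$ denotes the usual Hölder class.

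**Theorem 5.1.** *Let $d\ge1$, $0<\alpha\le1$ and $\alpha r\ge d$. Let $G$ be a $C^{1,\alpha}$ submanifold of dimension $n+d$. For almost every $x$, the following is true. If $y$ lies on a $d$-dimensional $C^r$ submanifold of $Y$ contained in $F(x)$, then $\pi|_G$ is a submersion at $(x,y)$. Thus $F$ is Lipschitz-like there, and* (1.1) *and* (2.1) *hold.*

*Proof.* Locally, a linear projection maps $G$ diffeomorphically onto an open set $\Omega\subset\mathbb R^{d+n}$. It preserves $C^r$ submanifolds of $G$ and turns $\pi$ into a $C^{1,\alpha}$ map $h:\Omega\to\mathbb R^n$.

Suppose that the assertion fails on a set which is not null. By countable subadditivity, we find a set $E$ which is not null, a splitting $(v,t)\in\mathbb R^d\times\mathbb R^n$ of the coordinates, a closed cube $J\subset\mathbb R^d$, a closed ball $B\subset\Omega$ and a constant $M>0$ with these properties:

* $Dh$ has Hölder constant at most $M$ on $B$;
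* for each $x\in E$ there is $T_x:J\to\mathbb R^n$ with $\|T_x\|_{C^r}\le M$ whose graph lies in $B\cap h^{-1}(x)$;
* the matrix $A_x(v)=D_th(v,T_x(v))$ is singular at some $v_x\in J$.

Let $\sigma_x(v)$ be the least singular value of $A_x(v)$. The map $(v,t)\mapsto(v,h(v,t))$ acts between spaces of equal dimension. By the area formula its critical values are null, and

$$\iint\sum_{t:\ (v,t)\in B,\ h(v,t)=x}|\det D_th(v,t)|^{-1}\,dv\,dx\le\operatorname{vol}B.$$

Since $|\det A_x|\le C\sigma_x$, we get $\int_J\sigma_x^{-1}\,dv<\infty$ for almost every $x\in E$. For such $x$,

$$\operatorname{vol}\{v\in J:\sigma_x(v)\le\lambda\}=o(\lambda)\qquad(\lambda\to0^+).\tag{5.1}$$

For each $k$, split $E$ into countably many pieces on which the maps $T_x$ differ by less than $1/k$ in the uniform norm. Almost every $x\in E$ is, for every $k$, a density point of the closure of its piece. Fix such an $x$ satisfying (5.1), and a unit vector $p$ orthogonal to the range of $A_x(v_x)$. There are then $x_k\in E\setminus\{x\}$ with

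$$x_k\to x,\qquad \frac{x_k-x}{|x_k-x|}\to p,\qquad U_k:=T_{x_k}-T_x\to0\ \text{ uniformly}.$$

Define $w_k>0$ by $|x_k-x|=2Mw_k^{1+\alpha}$. Taylor's formula gives $|x_k-x-A_xU_k|\le M|U_k|^{1+\alpha}$ on $J$. Taking the scalar product with $p$ at $v_x$, we get $|U_k(v_x)|\ge w_k$ for large $k$. We also get

$$\sigma_x|U_k|\le2Mw_k^{1+\alpha}+M|U_k|^{1+\alpha}\quad\text{on }J.\tag{5.2}$$

By (5.1) and continuity, $\sigma_x$ has a positive lower bound on some cube $J_0\subset J$. As $U_k\to0$ uniformly, (5.2) yields $|U_k|\le Cw_k^{1+\alpha}<w_k$ on $J_0$ for large $k$.

Slide a cube of side $\kappa w_k^{1/r}$ inside $J$, from a position in $J_0$ to a position containing $v_x$. At some position $R$ we have $\max_R|U_k|=w_k$. If the constant $\kappa>0$ is small, then $U_k$ is within $w_k/8$ on $R$ of a polynomial $P$ of degree at most $r$. So $\max_R|P|$ lies between $7w_k/8$ and $9w_k/8$.

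By equivalence of norms on polynomials of bounded degree, $|DP|$ is bounded on $R$ by $Cw_k$ divided by the side of $R$. Hence $|P|\ge5w_k/8$ on a fixed proportion of $R$. On that set $w_k/2\le|U_k|\le w_k$, and (5.2) gives $\sigma_x\le6Mw_k^\alpha$. Therefore

$$\operatorname{vol}\{\sigma_x\le6Mw_k^\alpha\}\ge c\,w_k^{d/r}\ge c\,w_k^\alpha$$

for large $k$, with $c>0$ independent of $k$. This contradicts (5.1). Lemma 2.3 gives the remaining assertions. ∎

The inequality $\alpha r\ge d$ is sharp. To see this, we use an anisotropic version of Whitney's self-similar construction [15].

**Example 5.2.** *Let $0<\alpha\le1$, $r\ge1$ and $\alpha r<d$. There is a $C^{1,\alpha}$ function $g:\mathbb R^d\times\mathbb R\to\mathbb R$ whose level sets are graphs of $C^r$ functions on $\mathbb R^d$ and whose critical values include $[-\frac12,\frac12]$.*

Choose $r'>r$ with $\alpha r'<d$. For a large integer $a$, put

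$$b=\lceil a^{r'}\rceil,\qquad N=a^db,\qquad \lambda=\frac1{2a},\qquad \mu=\frac1{2b}.$$

Then $\mu\le\lambda$, $N^{-1}\mu^{-1-\alpha}<1$ and $\mu\lambda^{-r}<1$.

Divide $R=[-1,1]^d\times[-1,1]$ into $N$ congruent boxes, arranged in $a^d$ columns and $b$ layers. Number them from $0$ to $N-1$, layer by layer from the bottom. Let $R_i$ be the concentric box of half the size of the $i$th box. Let $A_i:R\to R_i$ be the affine map with linear part $(v,t)\mapsto(\lambda v,\mu t)$. Put $c_i=-\frac12+\frac{2i+1}{2N}$ and $g_0(v,t)=t$.

Within one column, the intervals $[c_i-1/N,c_i+1/N]$ are disjoint, increase with the layer, and lie in $(-1,1)$. So there is a smooth function $g_1$ with $\partial_tg_1>0$ which equals $g_0$ outside a compact subset of $\operatorname{int}R$ and equals $c_i+N^{-1}g_0\circ A_i^{-1}$ near $R_i$. To obtain it, choose a suitable increasing function of $t$ for each column and join it to $t$ by a convex combination with a cutoff in $v$.

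Define $g_{l+1}=c_i+N^{-1}g_l\circ A_i^{-1}$ on $R_i$, and $g_{l+1}=g_1$ elsewhere. The difference $g_{l+1}-g_l$ consists of rescaled copies of $g_1-g_0$ supported in the disjoint boxes of generation $l$. Its derivatives of order $j$ are $O((N^{-1}\mu^{-j})^l)$. By interpolation, $g_l$ converges in $C^{1,\alpha}$ to a function $g$.

Let $\Lambda$ be the limit Cantor set of the boxes. On $\Lambda$ we have $|\nabla g_l|=(N\mu)^{-l}\to0$. The intervals $c_i+N^{-1}[-\frac12,\frac12]$ tile $[-\frac12,\frac12]$, so $g(\Lambda)=[-\frac12,\frac12]$. Off $\Lambda$ we have $\partial_tg>0$, so $g$ is strictly increasing in $t$.

Write $\{g_l=x\}$ as the graph $t=T_{l,x}(v)$. The boxes of generation $l$ which meet this graph have disjoint bases, and $T_{l+1,x}-T_{l,x}$ is supported in these bases. On each base it is a translate of $\mu^l(T_{1,x'}-x')(\lambda^{-l}v)$ for some $|x'|\le1$. Its derivatives of order $j$ are therefore $O((\mu\lambda^{-j})^l)$, uniformly in $x$. By interpolation, $T_{l,x}$ converges in $C^r$. The graph of the limit $T_x$ is $g^{-1}(x)$.

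For any $n\ge1$, the multifunction $F(x)=g^{-1}(x_1)$ now has a $C^{1,\alpha}$ graph of dimension $n+d$ and $C^r$ values of dimension $d$. Whenever $|x_1|\le\frac12$, there is a point $y\in F(x)$ at which all three vertical cones equal $\{0\}\times\mathbb R^{d+1}$, while $T_{F(x)}(y)$ is a hyperplane. So (1.1) and (2.1) both fail.

**Remark 5.3.** Take $r=2$ and a small $\alpha$ in Example 5.2. The Hessians of the functions $T_x$ are uniformly bounded. Hence, for large $L$, the multifunction

$$F(x)=\{(v,t):g(v,t+L|v|^2)\le x\},\qquad x\in\mathbb R,$$

has convex values. Its graph is a $C^1$ manifold with boundary, and (1.1) fails at some point of $F(x)$ for every $|x|\le\frac12$. Thus Theorem 4.2 does not extend to graphs with boundary.
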